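\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Collecting Coded Coupons in a Swarm:\\ The Capacity of Blind Push Gossip over Generations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source distributes a file of $N$ packets to $m$ peers. In every round, each node pushes one linearly coded packet to a uniformly random peer, without knowing who will get it. We determine how the throughput depends on the amount of mixing, when $\log m=o(N)$, $\log N=o(m)$ and the source may precode. If peers combine packets only within generations of size $h$, disjoint or overlapping, the supremum of the throughput over all finite fields is exactly $1-h^he^{-h}/h!\approx1-1/\sqrt{2\pi h}$. If they may combine any $h$ of the source's packets, we find the exact supremum over every finite field, and its gap to link capacity is only $(1+o(1))e^{-h}$. Both upper bounds hold even if every node sees the entire history of the swarm. A variant of our protocol has gap $\epsilon$ and uses an expected $\cO(\log(1/\epsilon))$ packet additions per packet, decoding included, with a constant independent of the swarm size. Finally, for $\ln m\le N\le m$ and field size at least $m^3$, combining $\cO(\log m)$ packets at a time delivers the file to all peers in $N+\cO(\sqrt{N\log m})$ rounds with high probability. No protocol in this model has a second term of smaller order.
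\end{abstract}

\section{Introduction}

A peer-to-peer (P2P) system spreads a file by letting every peer pass on the fragments it has obtained. The simplest way to do so needs no negotiation: in each round, every node pushes one packet to a peer chosen at random. Each peer is then a coupon collector, and duplicates are the price of not asking what it lacks. Sanghavi, Hajek and Massouli\'e \cite{shm} showed that always pushing the newest fragment delivers each fragment to about a fraction $1-1/e$ of the peers (see also \cite{bonald}). An erasure code at the source turns this into a throughput of $1-1/e$ packets per round.

Random linear network coding, as used in Avalanche \cite{avalanche}, avoids duplicates. Deb, M\'edard and Choute \cite{dmc} analyzed it under random gossip, and Haeupler \cite{haeupler} proved that it brings $N$ packets to $m$ peers in $\cO(N+\log m)$ rounds. Over a large field it is as fast as any protocol that uses the same contacts \cite{hkm}. However, every packet carries $N$ coefficients, and Gaussian elimination costs on the order of $N$ packet operations per decoded packet. Small buffers make recoding cheap \cite{onepacket}, but leave the coding vectors dense.

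The usual remedy is to combine packets only within generations of some size $h$ \cite{chou,mhl}. Li, Soljanin and Spasojevi\'c \cite{lss} studied the resulting throughput on a single link through the collector's brotherhood problem, and left networks aside. They also noted why sparse fountain codes are not a ready alternative: it is hard to retain their advantages once relays combine packets that are already coded. Later work added overlap and outer codes \cite{lss2,expander,bats} and treated line networks \cite{hb}. Sparse recoding for gossip has been evaluated by simulation \cite{ltnc}. To our knowledge, the best throughput of a swarm was not known for any amount of mixing between the two extremes $h=1$ and $h=N$.

In this work, we determine it for every fixed $h$. The swarm is fully connected, all nodes upload at the same rate, the source may precode, and $m,N\to\infty$ with $\log m=o(N)$ and $\log N=o(m)$. For generations of size $h$, the supremum of the throughput over all protocols and finite fields is
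\begin{equation}\label{eq:G}
\Gamma_h=1-\frac{h^he^{-h}}{h!}.
\end{equation}
If a packet may combine \emph{any} $h$ of the packets sent by the source, the supremum over each finite field is
\begin{equation}\label{eq:C}
C_h=\min_{0<u<1}\bigl\{2-u+u\ln u-(1-u)^h\bigr\}.
\end{equation}
Both equal $1-1/e$ at $h=1$. But $1-\Gamma_h\sim1/\sqrt{2\pi h}$, whereas $1-C_h\sim e^{-h}$. Confining the peers to generations therefore requires exponentially more mixing for the same throughput.

The reason behind both formulas is that a large swarm is equivalent to a single link. In one direction, we prove that complete knowledge of the peers' states is almost worthless when a packet cannot be addressed. In the other, we show that the peers can imitate a fountain encoder without ever combining coded packets. This also gives a throughput of $1-\epsilon$ at a cost of $\cO(\log(1/\epsilon))$ additions per packet. For $\ln m\le N\le m$ and a large field, it gives a completion time that is optimal up to the constant in its second-order term.

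The paper is organized as follows. Sec.~\ref{sec:model} describes the swarm and our protocol. Sec.~\ref{sec:throughput} proves the bounds on competing collectors and derives the throughput and the completion time. Sec.~\ref{sec:conclusion} lists open questions. The longer proofs are in the Appendix.

\section{Coding over Generations in a Swarm}\label{sec:model}

\subsection{The Blind Push Model}

The file consists of $N$ information packets, each a vector over $GF(q)$. There are a source and $m$ peers, and the peers start empty. In every round, each of the $m+1$ nodes forms one packet from what it held at the end of the previous round. The packet then goes to a peer drawn independently and uniformly from all $m$. A peer may receive several packets in one round. Coefficients travel in a header, and their choice does not depend on the contents of the file.

\paragraph{Encoding}
The packets $s_1,\dots,s_T$ that the source pushes in rounds $1,\dots,T$ are linear combinations of the information packets. The combinations are chosen before the first round, possibly at random, and we call them the \emph{precode}. Every packet in the swarm has the form $\sum_ix_is_i$, and $x$ is its \emph{coding vector}. We study two classes of protocols.
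\begin{itemize}
\item A protocol has \emph{degree $h$} if each packet has a coding vector with at most $h$ nonzero entries.
\item A protocol works \emph{over generations of size $h$} if the $s_i$ are divided in advance into classes, each spanning at most $h$ dimensions, and each packet combines members of one class.
\end{itemize}
In the second case we write coding vectors in a basis of each class, chosen among its members, so the protocol also has degree $h$. Different classes may involve the same information packets. The second definition thus covers disjoint generations, overlapping generations and batches of size $h$ \cite{bats}, under any scheduling rule. It does not cover peers that use what they decode from one generation to form packets of another.

\paragraph{Decoding}
The \emph{rank} of a peer is the dimension of the span of the coding vectors it has received. A peer can decode only if its rank is at least $N$. We call a throughput $R$ \emph{achievable} if, with probability tending to one, all peers decode within $N/R$ rounds. Unless stated otherwise, $h$, $q$ and $R$ are fixed and
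\begin{equation}\label{eq:regime}
m,N\to\infty,\qquad \log m=o(N),\qquad \log N=o(m).
\end{equation}
A peer receives $1+1/m$ packets per round on average, so link capacity corresponds to $R=1$.

\paragraph{Computational Complexity}
We count packet operations, that is, additions of a multiple of one packet to another.

In our protocols a node uses only the parameters, the round number and the packets it has received. Our upper bounds on throughput also apply to \emph{informed} protocols, in which every node sees all past coding vectors and recipients.

\subsection{Seeding and Mixing}\label{sec:protocol}

The protocol first places $K$ unmixed copies of each source packet at random peers. The peers then combine only these copies.

\paragraph{Seeding}
In round $i\le N'$ the source pushes $s_i$ with \emph{quota} $K$, where $N'$ is the number of packets it has to send. A peer that receives a copy with quota $1$ adds it to its \emph{stock}. A copy with quota $k\ge2$ becomes a \emph{job}: the peer must push two copies with quotas $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. This is the binary spraying of \cite{spray}. The jobs for $s_i$ form a tree, and a job at depth $j\ge0$ gets the \emph{label} $i+5j$. A peer with unfinished jobs always works on one with the smallest label, breaking ties in a fixed order. Each $s_i$ causes exactly $K$ stock deliveries and $2K-2$ pushes by peers.

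\paragraph{Mixing}
A peer with no unfinished job pushes a \emph{mixed} packet, which is a combination of packets in its stock. The rules for choosing it are given in Sec.~\ref{sec:throughput}. Received mixed packets are used only for decoding.

Every push goes to a fresh uniform peer, so we may draw the recipients in advance. We draw one for each copy of each $s_i$, and one for each pair (peer, round), to be used if that push is mixed. The locations of the jobs determine which pushes are mixed and when each copy is sent. We call this information the \emph{seeding pattern}. The recipients of the stock copies and of the mixed packets are independent of one another and of the pattern.

\subsection{Collector's Problem and the Swarm}

Coupons appear here in two roles. A single peer collects coding vectors, and we will compare it with a collector that draws from a fixed distribution. This determines the throughput. The peers are also coupons themselves, since the pushes must hit each of them at least $N$ times. This is the brotherhood, or double dixie cup, problem \cite{dixie}, and it bounds the completion time.

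\section{Throughput of Coding in a Swarm}\label{sec:throughput}

We first record that seeding adds only a logarithmic delay, however long the file is.

\begin{lemma}\label{lem:seed}
Let $2\le K\le m/30$ and $D=\lceil10\ln(mN')\rceil+6$. With probability at least $1-1/(mN')$, the seeding pattern is such that, for every $i$, all stock copies of $s_i$ are delivered before round $i+D$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Results on Competing Collectors}

Let $\cX$ be a finite set of nonzero vectors. For $\nu\in[0,\infty)^{\cX}$, let $\Pi_\nu$ contain $\Po(\nu_x)$ copies of each $x\in\cX$, independently, where $\Po$ denotes a Poisson variable. Write
\[
|\nu|=\sum_x\nu_x,\qquad F(\nu)=\E[\operatorname{rank}\Pi_\nu].
\]
Thus $F$ describes one collector served without feedback. The next theorem transfers any linear bound on $F$ to many collectors served with full feedback.

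\begin{theorem}\label{thm:collectors}
Suppose that $F(\nu)\le A+\lambda|\nu|$ for all $\nu$, where $A,\lambda\ge0$. In each of $S$ steps, a dealer who has seen everything so far either passes or selects a vector of $\cX$. The vector is then given to one of $m$ collectors, chosen uniformly at random. For any $\ell\ge\ln(em|\cX|)$, the expected final rank, averaged over the collectors, is at most
\[
A+1+\frac Sm\Bigl(\lambda+2\sqrt{\ell/m}\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
See the Appendix. We use the concavity of the expected rank of a Poisson sample, found by Dughmi, Roughgarden and Yan \cite{dry}, and entropic regularization as in online learning \cite{online}.
\end{IEEEproof}

We need one linear bound for each class of protocols.

\begin{lemma}\label{lem:sparse}
If every vector of $\cX\subseteq GF(q)^T$ has at most $h$ nonzero entries, then for all $\nu$ and all $0<u<1$,
\[
F(\nu)\le T(1-u+u\ln u)+\bigl(1-(1-u)^h\bigr)|\nu|.
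\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{lemma}\label{lem:gen}
Divide at most $T$ coordinates into classes of size at most $h$, and let each vector of $\cX$ be supported on one class. There are $a,b\ge0$, depending only on $h$, such that $a+b=\Gamma_h$ and $F(\nu)\le aT+b|\nu|$ for all $\nu$.
\end{lemma}
\begin{IEEEproof}
Let $\psi_k(y)=\E[\min\{1,\Po(ky)/k\}]$. Among $h$ independent $\Po(y)$ variables, the average of all is the conditional expectation of the average of the first $k$, given the total. Jensen's inequality therefore gives $\psi_k\le\psi_h$ for $k\le h$.

The function $\psi_h$ vanishes at $0$ and has the positive, decreasing derivative $\Prob[\Po(hy)<h]$. Its tangent $a+by$ at $y=1$ thus lies above it and has $a,b\ge0$. Since $\E[(h-\Po(h))^+]=h\,\Prob[\Po(h)=h]$, we have $a+b=\psi_h(1)=\Gamma_h$.

A class with $k$ coordinates and total intensity $v$ contributes at most $k\psi_k(v/k)\le ak+bv$ to $F(\nu)$. Sum over the classes.
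\end{IEEEproof}

\begin{corollary}\label{cor:converse}
Let $\ell=\ln(em)+h\ln(qT)$. After $T$ rounds of any informed protocol of degree $h$, the expected rank averaged over the peers is at most
\[
C_hT+1+5T\sqrt{\ell/m}.
\]
For a protocol over generations of size $h$, the same bound holds with $\Gamma_h$ in place of $C_h$.
\end{corollary}
\begin{IEEEproof}
Condition on the precode and the classes, and reveal the $S=(m+1)T$ pushes one at a time. There are at most $(qT)^h$ admissible coding vectors. Apply Theorem~\ref{thm:collectors} with Lemma~\ref{lem:sparse}, at the minimizer in \eqref{eq:C}, or with Lemma~\ref{lem:gen}. In both cases $\lambda\le1$, and $A+\lambda T$ is the stated leading term.
\end{IEEEproof}

\subsection{Throughput}

To match these bounds, divide $N'=nB$ source packets into $n$ blocks of $B$ consecutive packets. Choose a phase length $P$ with $B\le P\le2B$. Phase $j$ consists of the $P$ rounds starting with round $B+D+(j-1)P$. By Lemma~\ref{lem:seed}, block $j$ has been seeded by then with high probability. In phase $j$, mixed packets are formed from block $j$ by one of two rules.

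\emph{Rule G.} The block is cut into generations of $h$ packets, where $h$ divides $B$. The peer picks uniformly one of the generations that it stocks completely, and pushes a uniformly random combination of it.

\emph{Rule $\Omega$.} Here $\Omega$ is a distribution on $\{1,\dots,\Delta\}$. If the peer stocks at least $\Delta$ packets of the block, it draws a degree from $\Omega$ and pushes the sum of that many distinct ones, chosen uniformly.

If its rule cannot be applied, or no phase is running, the peer pushes zero. Let $\mu$ be the law of the coding vector in $GF(q)^B$ that the rule would produce from the \emph{whole} block. For Rule~G this is the single-link encoder of \cite{lss}. For Rule~$\Omega$ it is an LT encoder.

\begin{lemma}\label{lem:emulate}
Fix a rule and $0<\beta\le1/10$, and put $K=\lceil\beta^2m/4\rceil$. The following holds for every sufficiently large fixed $B$ and every $P\in[B,2B]$. Let $r=\lfloor(1-2\beta)P\rfloor$, and let $\cA$ be a set of $r$-tuples of vectors with $\mu^r(\cA)\ge1-\beta$. If $m\to\infty$ and $\log m=o(n)$, then with probability tending to one every peer has, in all but $4\beta n$ phases, at least $r$ mixed packets, the first $r$ of which form a tuple in $\cA$.
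\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The remaining losses are repaired by an erasure version of Spielman's code \cite{spielman}. We prove the form that we need.

\begin{lemma}\label{lem:outer}
There is an absolute constant $0<c<1$ with the following property. For $0<\epsilon\le1$ and all large $N$, some linear code maps $N$ packets to at most $(1+\epsilon)N$ packets and corrects every set of at most $c\epsilon^2N$ erasures. Encoding and decoding take $\cO(N)$ packet additions or subtractions, with an absolute constant.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:capacity}
Fix $h$ and $q$, and assume \eqref{eq:regime}.
\begin{enumerate}
\item With degree $h$, every $R<C_h$ is achievable, and no $R>C_h$ is.
\item Over generations of size $h$, every $R<(1-2/q)\Gamma_h$ is achievable, and no $R>\Gamma_h$ is.
\end{enumerate}
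The negative statements hold also for informed protocols. The achieving protocols use $\cO(N)$ packet operations per node, with a constant that depends only on $h$, $q$ and $R$.
\end{theorem}
\begin{IEEEproof}
If $R$ is achievable, the expected average rank after $T=\lfloor N/R\rfloor$ rounds is at least $(1-o(1))N$. By \eqref{eq:regime}, $\ell=o(m)$ in Corollary~\ref{cor:converse}. This proves both negative statements.

For achievability, let $C=C_h$ in the first case and use Rule~$\Omega$ with all degrees equal to $h$. In the second case let $C=(1-2/q)\Gamma_h$ and use Rule~G. We claim that $B$ independent draws from $\mu$ have rank at least $(C-o(1))B$ in probability as $B\to\infty$.

Under Rule~G, the number of draws from a generation tends to $\Po(h)$. A uniform matrix over $GF(q)$ has full rank with probability at least $1-2/q$. The claim follows from the law of large numbers for occupancy counts.

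Under Rule~$\Omega$, put
\[
\varphi(u)=u-u\ln u-1+(1-u)^h,
\]
so that $1-C_h=\max\varphi$. For $h=1$, the fraction of packets never drawn tends to $1/e=\varphi(1/e)$. For $h=2$, the nullity is at most the number of components of a random graph with $B$ vertices and $B$ edges. Divided by $B$, this number tends to $u-u^2=\varphi(u)$, where $u\in(0,1)$ solves $u=e^{-2(1-u)}$ \cite{er}. For $h\ge3$ and over any field, the nullity divided by $B$ tends in probability to
\[
\max_{0\le\alpha\le1}\bigl\{e^{-h\alpha^{h-1}}-1+h\alpha^{h-1}-(h-1)\alpha^h\bigr\};
\]
see \cite{cfp} for $GF(2)$ and \cite[Thm.~1.1]{ceghr} in general. Given $\alpha$, set $u=e^{-h\alpha^{h-1}}$. The tangent inequality $(1-u)^h\ge\alpha^h+h\alpha^{h-1}(1-u-\alpha)$ shows that the expression in braces is at most $\varphi(u)$. The claim is proved.

Take $P=B$, a small $\beta$, and $k=\lfloor(C-4\beta)B\rfloor$. Encode the file by Lemma~\ref{lem:outer}, and cut the result into $n$ groups of $k$ packets, padding with zeros. Map each group to a block by a $B\times k$ matrix, the same for all groups.

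By the claim, $r$ draws from $\mu$ have rank at least $(C-3\beta)B$ with probability tending to one as $B\to\infty$. If so, and the matrix is uniformly random, they determine the group except with probability at most $q^{-\beta B}$. For large $B$ we can therefore fix a matrix for which the set $\cA$ of tuples that determine the group has $\mu^r(\cA)\ge1-\beta$.

By Lemma~\ref{lem:emulate}, every peer recovers all but $4\beta n$ groups. If $\beta$ is small enough in terms of $\epsilon$, the outer code supplies the rest. The protocol takes at most
\[
B+D+nB\le(1+\epsilon)NB/k+o(N)
\]
rounds, which is less than $N/R$ for small $\epsilon,\beta$ and large $B$. Since $B$ is a constant, the cost is linear in $N$.
\end{IEEEproof}

\begin{table}[htbp]
\caption{Limiting throughput of a swarm}\label{tab:values}
\centering
\begin{tabular}{l|ccccc}
$h$&1&2&3&4&5\\\hline
Generations, $\Gamma_h$&0.632&0.729&0.776&0.805&0.825\\
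Any $h$ packets, $C_h$&0.632&0.838&0.939&0.979&0.993
\end{tabular}
\end{table}

Table~\ref{tab:values} compares the two limits. Degree $5$ suffices for a throughput of $0.99$, while generations would need about $1600$ packets each.

\begin{remark}
Stirling's formula gives $1-\Gamma_h\sim1/\sqrt{2\pi h}$. To see that $1-C_h\sim e^{-h}$, note first that $\varphi(e^{-h})\ge e^{-h}$. With $\alpha=1-u$ we have $\varphi(u)\le\alpha^h-\alpha^2/2$, so for $h\ge3$ a maximizer satisfies $\alpha^{h-2}>1/2$. The stationarity condition $u=e^{-h\alpha^{h-1}}$ then gives $u\le e^{-h/4}$, and hence $u\sim e^{-h}$. Finally,
\[
\varphi(u)\le(u-u\ln u-hu)+h^2u^2/2\le e^{-h}+h^2u^2/2.
\]
\end{remark}

The constant in the cost in Theorem~\ref{thm:capacity} can be large. If we control the average degree instead of the maximum, the whole swarm runs at the cost of a Raptor code on one link.

\begin{theorem}\label{thm:cost}
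Fix $0<\epsilon\le1/2$ and any $q$, and let $m\to\infty$ with $\log m=o(N)$. The throughput $1-\epsilon$ is achievable with an expected $\cO(\log(1/\epsilon))$ packet additions or subtractions per pushed packet, and as many per information packet in decoding. The implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
We use \cite[Lemma~4]{raptor}. For $0<\xi\le1/2$ it provides a distribution $\Omega$ with finite support and mean $\cO(\log(1/\xi))$, such that peeling recovers at least $(1-\xi/4)B$ of $B$ packets from $(1+\xi/2)B+1$ LT-coded packets, with probability tending to one as $B\to\infty$.

Let the source send the output of the code of Lemma~\ref{lem:outer} with parameter $\epsilon/4$. Use Rule~$\Omega$ with $\xi=c\epsilon^2/32$, $\beta=\xi/10$ and $P=\lceil(1+\xi)B\rceil$. For large $B$ we have $r\ge(1+\xi/2)B+1$. By Lemma~\ref{lem:emulate}, every peer misses at most $(\xi/4+4\beta)nB\le2\xi N$ source packets, and the outer code corrects them. The number of rounds is at most
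\[
(1+\epsilon/4)(1+\xi+1/B)N+o(N)\le N/(1-\epsilon).
\]
Forming a mixed packet, and using it in peeling, each cost at most its degree.
\end{IEEEproof}

\subsection{Completion Time}

So far the gap to link capacity has been fixed. With logarithmic degree, seeding and mixing also attain the brotherhood bound up to the constant in its second term.

\begin{theorem}\label{thm:time}
Let $\ln m\le N\le m$.
\begin{enumerate}
\item If $q\ge m^3$, there is a protocol of degree $\cO(\log m)$, in which the source sends the information packets uncoded, such that with probability $1-\cO(1/m)$ all peers decode within $N+\cO(\sqrt{N\ln m})$ rounds. The constants are absolute.
\item For every field and every informed protocol, of any degree, the probability that all peers decode within $N+\frac1{10}\sqrt{N\ln m}$ rounds tends to zero as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the Appendix. A peer mixes everything it stocks from a sliding window, a device familiar from windowed erasure codes \cite{windowed}. The matching argument follows the idea of decentralized erasure codes \cite{dpr}.
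\end{IEEEproof}

In this range, full random linear network coding with its $N$ coefficients per packet can improve only the constant in front of $\sqrt{N\ln m}$.

\section{Conclusion and Future Work}\label{sec:conclusion}

In the regime \eqref{eq:regime}, we found the exact throughput of a blind push swarm, both over generations of size $h$ (in the limit of large fields) and at degree $h$. The gap to link capacity is of order $h^{-1/2}$ in the first case and $e^{-h}$ in the second. Knowledge of the state of the swarm improves neither limit. The protocols that attain them never combine coded packets.

Our results assume uniform contacts, equal upload rates and peers that stay to the end. Sparse overlays and peer churn remain to be studied. Theorems~\ref{thm:capacity} and \ref{thm:cost} are asymptotic, and we have not optimized the block length, which under Rule~G is exponential in $h$. The decoder in Theorem~\ref{thm:time} uses Gaussian elimination. We do not know whether peeling can reach the same completion time.

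\appendix

\subsection*{Proof of Lemma~\ref{lem:seed}}

We use a delay sequence argument, as in packet routing \cite{upfal}. A job at depth $j$ has $2^j<K$, and each $s_i$ has at most $2^j$ jobs at that depth. A label and a depth determine $i$, so fewer than $2K$ jobs share any one label.

For a job $J$, let $l(J)$ be its label, $a(J)$ the round in which it arrives, and $f(J)$ the round of its second push. Put $z(J)=f(J)-l(J)$. If $J$ is the root of its tree, then $a(J)=l(J)$. Otherwise $a(J)-l(J)\le z(\text{parent of }J)-5$.

Let $t$ be the last round before $f(J)$ in which the peer holding $J$ does not work on a job of label at most $l(J)$. All jobs that it works on in rounds $t+1,\dots,f(J)$ have label at most $l(J)$ and arrived in round $t$ or later. Let $Q$ be the set of these jobs other than $J$, and let $p=|Q|$.

Let $J'$ have the smallest label, say $l(J)-g$, in $Q\cup\{J\}$. If $p\ge1$ we may take $J'\in Q$. Since $f(J)\le t+2(p+1)$ and $t\le a(J')$,
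\[
z(J)\le a(J')-l(J')+2p+2-g.
\]
If $J'$ is not a root, repeat the argument with its parent in place of $J$. Labels decrease, so the process ends. It yields a chain of steps $(g_1,Q_1,J_1'),\dots,(g_k,Q_k,J_k')$ with
\[
z(J)\le5+\sum_{j=1}^k(2p_j-g_j-3).
\]

Different steps involve disjoint ranges of labels, and the jobs are placed independently. For a specified chain, the probability that each $Q_j$ lies at the same peer as the job that starts step $j$ is therefore $m^{-\sum p_j}$. A step with $p=0$ has $g=0$ and $J'=J$. A step with given $g$ and $p\ge1$ can be specified in at most $p(2K(g+1))^p/p!$ ways.

Put $y=2e^2K/m$, so that $y\le1/2$. Summing over all chains gives $\E[e^{z(J)}]\le e^5\sum_{k\ge1}Z^k$, where
\begin{align*}
Z&=e^{-3}\Bigl(1+\sum_{g\ge0}e^{-g}\sum_{p\ge1}\frac{p\,(y(g+1))^p}{p!}\Bigr)\\
&\le e^{-3}\Bigl(1+\frac{e^{1/2}}2\sum_{g\ge0}(g+1)e^{-g/2}\Bigr)<\frac12.
\end{align*}
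Thus $\E[e^{z(J)}]\le e^5$. There are fewer than $mN'$ jobs. By Markov's inequality, except with probability $1/(mN')$, all of them have $z(J)\le5+2\ln(mN')$. Every job for $s_i$ then ends by round $i+5\log_2m+5+2\ln(mN')<i+D$.

\subsection*{Proof of Theorem~\ref{thm:collectors}}

The average rank is at most $S/m$, so we may assume $\ell\le m$. Put $M=|\cX|$ and $\eta=(m\ell)^{-1/2}$. Then $1/m\le\eta\le1$.

Let $W_v$ be the current span of collector $v$, and let $U_v=W_v+\operatorname{span}\Pi_\nu$. Define
\[
H(\nu)=\frac1m\sum_v\E[\dim U_v],\qquad g_v(x,\nu)=\Prob[x\notin U_v],
\]
where only $\Pi_\nu$ is random. Differentiating a Poisson expectation with respect to $\nu_x$ gives the expected effect of one more copy of $x$. Hence
\begin{align*}
\frac{\partial H}{\partial\nu_x}&=\bar g(x,\nu):=\frac1m\sum_vg_v(x,\nu),\\
\frac{\partial g_v(x,\nu)}{\partial\nu_y}&=-\Prob\bigl[x\notin U_v,\ x\in U_v+\operatorname{span}\{y\}\bigr].
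\end{align*}
The last event says that $x$ and $y$ are nonzero and proportional modulo $U_v$. For fixed $U_v$, its indicator matrix consists of diagonal blocks of ones and is zero elsewhere, so it is positive semidefinite. Therefore $H$ is concave.

Our potential is $\Phi=\max_{\nu\ge0}V(\nu)$, where
\[
V(\nu)=H(\nu)-\lambda|\nu|-\eta\sum_x\nu_x\ln(M\nu_x).
\]
At all times $\Phi\ge V(0)$, which is the average rank. Initially $H=F$. Since $-y\ln(My)\le1/(eM)$, the initial potential is at most $A+1$.

The maximum is attained at a point $\nu^*$ with positive entries, because $V\to-\infty$ at infinity and the entropy term has infinite slope at zero. Thus
\begin{equation}\label{eq:stationary}
\bar g(x,\nu^*)=\lambda+\eta\ln(eM\nu_x^*)\quad\text{for all }x.
\end{equation}
Also $\bar g(x,\nu^*)\le\Prob[x\notin\Pi_{\nu^*}]=e^{-\nu_x^*}$. If $\nu_x^*\ge1$, the right side of \eqref{eq:stationary} is at least $\eta$, and so $\eta\le e^{-\nu_x^*}\le1/\nu_x^*$. In every case, then, $\nu_x^*\le1/\eta\le m$. It follows that
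\begin{equation}\label{eq:price}
\bar g(x,\nu^*)\le\lambda+\eta\ell\quad\text{for all }x.
\end{equation}

Concavity of $H$ and \eqref{eq:stationary} give $V(\nu)\le\Phi-\eta I(\nu)$, where
\[
I(\nu)=\sum_x\Bigl(\nu_x\ln\frac{\nu_x}{\nu_x^*}-\nu_x+\nu_x^*\Bigr).
\]
This is exactly the relative entropy of the law of $\Pi_\nu$ with respect to that of $\Pi_{\nu^*}$. By Pinsker's inequality,
\[
g_v(x,\nu)\le g_v(x,\nu^*)+\sqrt{I(\nu)/2}.
\]

Giving $x$ to collector $v$ adds $g_v(x,\nu)/m$ to $V(\nu)$. The new potential is therefore at most
\[
\Phi+\frac{g_v(x,\nu^*)}m+\max_{I\ge0}\Bigl(\frac{\sqrt{I/2}}m-\eta I\Bigr),
\]
and the last maximum equals $1/(8\eta m^2)$. Both $x$ and $\nu^*$ are determined before $v$ is drawn. Averaging over $v$ and using \eqref{eq:price}, the expected increase in one step is at most
\[
\frac1m\Bigl(\lambda+\eta\ell+\frac1{8\eta m}\Bigr)\le\frac1m\Bigl(\lambda+2\sqrt{\ell/m}\Bigr).
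\]
A pass leaves $\Phi$ unchanged. Summing over the $S$ steps proves the theorem.

\subsection*{Proof of Lemma~\ref{lem:sparse}}

We interpolate between $\Pi_\nu$ and a sample of unit vectors. Interpolation is also used to bound the rank of random matrices in \cite{ceghr}.

For $0\le t\le1$ and $\theta\in[0,\infty)^T$, let $U$ be spanned by $\Pi_{t\nu}$ and an independent $\Po(\theta_i)$ copies of each unit vector $e_i$. Put
\[
\Psi(t,\theta)=\E[\dim U],\qquad
\Lambda(t)=\max_{\theta\ge0}\bigl\{\Psi(t,\theta)-u|\theta|\bigr\}.
\]
The maximum exists because $\Psi\le T$. Clearly $\Lambda(1)\ge F(\nu)$, and
\[
\Lambda(0)=T\max_{y\ge0}(1-e^{-y}-uy)=T(1-u+u\ln u).
\]

Fix $t$ and a maximizer $\theta$. There $\Prob[e_i\notin U]=\partial\Psi/\partial\theta_i\le u$ for every $i$. The events $\{e_i\in U\}$ are increasing functions of independent counts, so they are positively correlated by Harris's inequality \cite{harris}. A vector $x\in\cX$ lies in $U$ if the at most $h$ unit vectors of its support do. Hence
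\[
\Prob[x\notin U]\le\lambda:=1-(1-u)^h,
\]
and so $\partial\Psi/\partial t\le\lambda|\nu|$ at $(t,\theta)$.

Everywhere $|\partial^2\Psi/\partial t^2|\le|\nu|^2$. Using the same $\theta$ at $t-\delta$ therefore gives
\[
\Lambda(t-\delta)\ge\Lambda(t)-\delta\lambda|\nu|-\delta^2|\nu|^2.
\]
Sum this over a partition of $[0,1]$ and let its mesh tend to zero. We obtain $\Lambda(1)\le\Lambda(0)+\lambda|\nu|$, as required.

\subsection*{Proof of Lemma~\ref{lem:emulate}}

Condition on a seeding pattern that meets the deadlines of Lemma~\ref{lem:seed}. For large $m$, peers make at most $2KnB\le\beta^2mnP$ seeding pushes. So in all but $\beta n$ phases, at least $(1-\beta)mP$ pushes are mixed. Call these phases \emph{clear}.

Fix a peer $v$ and a clear phase, and order the packets by round and sender. The number of mixed packets that reach $v$ is binomial, with mean between $(1-\beta)P$ and $P$. It is at least $r$ except with probability $e^{-\beta^2P/2}$. Two of these packets have the same sender with probability at most $P^2/m$.

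Condition on the first $r$ senders, and suppose that they are distinct. This does not affect the stocks. For each of the $B$ source packets, independently, the numbers of stock copies at these senders converge as $m\to\infty$ to independent $\Po(\beta^2/4)$ variables. So, up to total variation $o(1)$, each sender stocks each packet of the block independently with probability $\pi=1-e^{-\beta^2/4}$.

For such stocks the $r$ coding vectors are independent. Given that the rule can be applied, each has law $\mu$ by symmetry. The rule cannot be applied with probability $(1-\pi^h)^{B/h}$ under Rule~G, and with probability $\Prob[\mathrm{Bin}(B,\pi)<\Delta]$ under Rule~$\Omega$. Both are exponentially small in $B$, while $r\le2B$. Choosing first $B$ and then $m$ large, we conclude that a clear phase fails to give $v$ a tuple in $\cA$ with probability at most $2\beta$.

Given the pattern, different phases depend on different stock copies, recipients and coin tosses, so they are independent. By Hoeffding's inequality, more than $3\beta n$ clear phases fail with probability at most $e^{-2\beta^2n}$. A union bound over the $m$ peers completes the proof.

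\subsection*{Proof of Lemma~\ref{lem:outer}}

Let $0<\sigma\le1/2$, and let $k$ and $p=\sigma k$ be positive integers. Each of $k$ packets makes $8$ independent uniform choices among $p$ parities. A parity is the sum of the distinct packets that chose it. The probability that some set of $s\le\sigma^2k/400$ packets has fewer than $5s$ neighboring parities is at most
\[
\sum_s\binom ks\binom p{5s}\Bigl(\frac{5s}p\Bigr)^{8s}
\le\sum_s\Bigl(\frac{125e^6s^2}{\sigma^3k^2}\Bigr)^s<1.
\]
Fix a choice for which there is no such set, and call it a \emph{layer}. A set of $s\le\sigma^2k/400$ packets has at most $8s$ edges, so at least $2s$ parities contain exactly one of its members. Consequently, if at most $\sigma^2k/400$ packets and $f$ parities are missing, peeling stops with at most $f/2$ packets missing. Encoding and peeling cost $\cO(k)$.

For $k$ a power of two, we next build a code of length $4k$ that corrects $k/1600$ erasures. If $k<1600$, repeat each packet four times. Otherwise compute $k/2$ parities of the message with a layer. Encode them recursively into $2k$ packets, and compute $k$ parities of those with a second layer. The codeword consists of the message, the $2k$ packets and the last $k$ parities.

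To decode, peel the second layer, which leaves at most $k/3200$ of the $2k$ packets missing. Recursion recovers all parities of the first layer, and peeling that layer recovers the message. The total cost is $\cO(k)$.

Finally, choose a power of two $p\in(\epsilon N/8,\epsilon N/4]$ and put $\sigma=p/N$. Send the $N$ packets, together with the length-$4p$ encoding of $p$ parities computed by one layer. This corrects
\[
\min\{p/1600,\ \sigma^2N/400\}\ge\epsilon^2N/25600
\]
erasures.

\subsection*{Proof of Theorem~\ref{thm:time}}

Write $L=\ln m$. We may assume that $m$ is large.

\emph{The protocol.} Put
\[
\rho=\tfrac1{60}\sqrt{L/N},\qquad K=\lceil\rho m\rceil,\qquad B=\lceil108L/\rho\rceil.
\]
Append fewer than $B$ zero packets to the file, so that its length $N'$ is a multiple of $B$. Let $s_1,\dots,s_{N'}$ be these packets. For a large absolute constant $c_1$, set
\[
Y=\lceil c_1\sqrt{NL}\rceil,\qquad w=2(B+Y).
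\]
Since $L\le N\le m$, the quantities $B,D,Y,w$ are all $\cO(\sqrt{NL})$. Also $N'=\cO(N)$ and $2\le K\le\min\{2\rho m,m/30\}$. The protocol runs for $N'+D+B+2Y=N+\cO(\sqrt{NL})$ rounds, which is $\cO(m)$.

A mixed packet in round $t$ combines, with independent uniform coefficients, all stocked $s_i$ with
\begin{equation}\label{eq:window}
0\le t-D-i<w.
\end{equation}
The number of such packets is dominated by $\mathrm{Bin}(wK,1/m)$, whose mean is $\cO(L)$. By the Chernoff bound, for a suitable constant $c_2$ it never exceeds $c_2L$ at any peer, except with probability $\cO(1/m)$. A peer pushes zero if it does. This enforces the degree bound, and we may analyze the protocol without this exception. Condition on a seeding pattern that meets the deadlines of Lemma~\ref{lem:seed}.

\emph{Arrival times.} Let $t_0=D+B+Y$. For a peer $v$, let $X_v(y)$ count the mixed packets it receives in rounds $t_0+1,\dots,t_0+y$. This count is binomial. Its mean differs from $y$ by at most $2KN'/m=\cO(\sqrt{NL})$, with a constant independent of $c_1$. For large $c_1$, the Chernoff bound and a union bound give, except with probability $\cO(1/m)$,
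\[
|X_v(y)-y|\le Y\quad\text{for all $v$ and all }y\le N'+Y.
\]
So for $y\le N'$, the $y$th of these packets arrives within $Y$ rounds of round $t_0+y$.

Divide the first $N'$ of them into consecutive groups of $B$, and divide the $s_i$ into consecutive blocks of $B$. A packet of group $j$ arrives in a round $t$ with
\[
D+jB<t\le D+(j+1)B+2Y.
\]
Hence \eqref{eq:window} holds for this $t$ and every $s_i$ of block $j$.

\emph{Senders.} We have $w\le m^{0.6}$. The probability that some peer sends ten mixed packets to the same peer within $w$ consecutive rounds is therefore at most $m^2\cdot\cO(m)\cdot(w/m)^{10}=\cO(1/m)$. Each group arrives within $w$ consecutive rounds. So we may assume that no group contains more than nine packets from one sender.

\emph{Matchings.} Condition also on the recipients of all mixed packets, which leaves the stocks unaffected. Join a packet of group $j$ to a packet $s_i$ of block $j$ if its sender stocks $s_i$. If this bipartite graph has no perfect matching, Hall's theorem gives $a$ packets of the group and $b$ packets of the block, with $a+b=B+1$ and no edge between them.

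The $a$ packets have at least $a/9$ distinct senders. For fixed sets, the probability that there is no edge is thus at most
\[
\Bigl(1-\frac a{9m}\Bigr)^{Kb}\le e^{-\rho ab/9}.
\]
With $y=\min\{a,b\}$, there are at most $B^{2y}$ choices of the two sets, and $\max\{a,b\}\ge B/2$. Since $B\le m$ and $\rho B\ge108L$, the probability that there is no perfect matching is at most
\[
2\sum_{y\ge1}\bigl(B^2e^{-\rho B/18}\bigr)^y=\cO(m^{-4}).
\]
So, except with probability $\cO(m^{-2})$, every group of every peer has a perfect matching.

\emph{Coefficients.} Together, these matchings give a nonzero term in the determinant of the $N'\times N'$ matrix of the selected coding vectors of a peer. This determinant is therefore a nonzero polynomial of degree $N'$ in independent uniform coefficients. By the Schwartz--Zippel lemma, it vanishes with probability at most $N'/q$. A union bound over the peers gives $mN'/q=\cO(1/m)$, which proves the first statement.

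\emph{Lower bound.} Let $T=N+\lfloor\sqrt{NL}/10\rfloor$. The number $X_v$ of packets that peer $v$ receives in $T$ rounds is binomial, with mean $\tau=T(1+1/m)\le T+2$. We use the reverse Chernoff bound of \cite{ky}: for a binomial variable with success probability at most $1/2$ and mean $\tau$, if $0<\delta\le1/2$ and $\delta^2\tau\ge3$, then
\[
\Prob[X_v\le(1-\delta)\tau]\ge e^{-9\delta^2\tau}.
\]
Take $\delta=\frac15\sqrt{L/\tau}$, which is at most $1/5$. For large $m$ we have $\delta^2\tau\ge3$ and $(1-\delta)\tau<N$. Hence $\Prob[X_v<N]\ge m^{-9/25}$.

Occupancy counts are negatively associated \cite{dr}. The probability that every peer receives at least $N$ packets is therefore at most $(1-m^{-9/25})^m$, which tends to zero. A peer with fewer than $N$ packets cannot decode.

\end{document}
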